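# The Complexity of Order Languages for Parimutuel Call Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parimutuel call auction that accepts only divisible limit orders can be cleared by convex programming. In this paper we determine what happens when the organizer accepts other orders as well. We fix any finite set of additional order types, with divisible limit orders on arbitrary events still available. A divisible type is a piecewise smooth, possibly discontinuous demand schedule that satisfies limited liability and computability conditions. An all-or-none type chooses among finitely many trades by linear comparisons of prices.

We show that the problem of clearing the auction to a given accuracy falls into exactly one of five cases: it is solvable in polynomial time, CLS-complete, PPAD-complete, PLS-complete, or NP-hard. Clearing prices always exist in the first four cases and may fail to exist in the fifth. The case can be read off from the derivatives and jumps of the individual types. In particular, adding stop orders makes clearing CLS-complete if they may be partially filled, and PLS-complete if they may not. Adding conditional bets makes it PPAD-complete. Unless every problem in CLS is solvable in polynomial time, the tractable languages are exactly those whose types are divisible and obey the law of demand.

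**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Contingent Claim Markets, Call Auctions, Stop Orders, Conditional Bets, Total Search Problems

## 1. INTRODUCTION

### 1.1 Background

In a call auction for contingent claims, the organizer collects orders and then announces one price for each state of the world. Every order must be executed as its owner requested at those prices. In a parimutuel auction, the money collected must also fund the payouts in every state.

The organizer's first decision is which orders to allow. The basic instruction is the limit order, which buys a claim if its price is low enough, but traders often want more. A stop order buys when the price is high enough. A conditional bet is called off unless some event occurs. Other orders link the fills of two claims, make one trade depend on the price of another claim, or refuse partial execution.

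Each of these instructions is simple on its own. However, overlapping events allow orders to interact through the whole book. The organizer would therefore like a test, applied to the order types themselves, that tells her whether clearing prices will exist and whether she can find them.

### 1.2 Previous Work

Lange and Economides [12] introduced the limit order parimutuel auction. Peters, So and Ye [15] showed that its clearing conditions are the optimality conditions of a convex program, the CPCAM. This yields unique state prices and an efficient approximation algorithm. They also observed that linear conditions linking a trader's fills preserve convexity, which raises the question of how far the language can be extended.

Further tractable designs are known. Agrawal et al. [1] give a convex framework for sequential markets, and Budish et al. [3] clear downward-sloping orders on portfolios. Fortnow et al. [10] study whether the organizer can accept some orders at their limit prices without risk. With explicitly listed states, that problem is polynomial for divisible orders and NP-complete for indivisible ones. Each of these results concerns a particular language.

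Hardness results are also known for other markets. Leontief exchange economies encode bimatrix games [6], and equilibrium with linear chores is CLS-complete [13]. The closest work to ours is that of Chen, Paparas and Yannakakis [5]. They ask for a complexity dichotomy over families of utility functions, and prove PPAD-hardness when linear utilities are combined with any family that is non-monotone in their sense. As they note, a gap remains between this sufficient condition and the known tractable families. In polymatrix games, Cai and Daskalakis [4] separate zero-sum, coordination and mixed interactions, a pattern that resembles our first three cases.

### 1.3 Our Contribution

We classify every finite language of the order types defined in Section 2, always in the presence of divisible limit orders on arbitrary events. A divisible type is *monotone* if it obeys the law of demand, and *conservative* if its demand is a gradient. An all-or-none type is *rising* if its demand is the gradient of a convex function, as for a stop order. We prove the following.

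- If all types are divisible and monotone, prices are unique and the auction can be cleared to any accuracy in polynomial time.
- If all types are divisible and conservative, but one is not monotone, clearing is CLS-complete.
- For every other divisible language, clearing is PPAD-complete, even at inverse polynomial accuracy.
- If there are all-or-none types, all of them are rising, and all divisible types are conservative, clearing prices always exist and clearing is PLS-complete.
- For every other language, clearing prices may fail to exist, and deciding whether they exist is NP-hard.

The algorithms use standard tools. The main work is to show that a single violation of each condition, however small, produces the corresponding hardness. Discontinuous orders need particular care, since a stop order has derivative zero wherever it has a derivative at all.

Section 2 presents the model and Section 3 proves the classification. Section 4 applies it to familiar orders, and Section 5 discusses its limits.

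## 2. MODELS

There are $S$ states and $n$ orders. An *event* is a nonempty proper subset of the states, and a claim on it pays 1 if it occurs. As in [12, 15], the organizer places a starting order $\theta_i>0$ on each state. We write $e$ for the vector of ones and $\|\cdot\|$ for the maximum norm.

An *order type* of arity $k$ is a demand schedule $d:(0,1)^k\to\mathbb R^k$. It specifies quantities of $k$ claims as a function of their prices, with negative quantities representing sales. An order names a type, $k$ events and a size.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $d_j$ | Type of order $j$ |
| $A_j\in\{0,1\}^{S\times k}$ | Its events, as columns |
| $q_j>0$ | Its size |
| $p$ | State prices, with $p>0$ and $e^Tp=1$ |
| $c_j=A_j^Tp$ | Prices of its claims |
| $y_j\in\mathbb R^k$ | Its fill per unit of size |

### Order Types

A point is *smooth* if $d$ is $C^2$ near it. It is a *jump point* if there are $C^2$ maps $d^+,d^-$ and a $C^2$ function $\psi$ near it, with $\psi=0$ and $\nabla\psi\ne0$ at the point, such that $d=d^\pm$ where $\pm\psi>0$.

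We call $d$ *monotone* if $(d(c)-d(c'))^T(c-c')\le0$ for all $c,c'$. We call it *conservative* if some locally Lipschitz potential $\phi$ satisfies $\nabla\phi=d$ at all smooth points.

A **divisible type** must satisfy three assumptions.

**(A1) Limited liability.** The net payoff $(a-c)^Td(c)$ is bounded below, uniformly over $c$ and $a\in[0,1]^k$.

**(A2) Piecewise smoothness.** Outside a relatively closed set $Z$ of zero $(k-1)$-dimensional Hausdorff measure, every point is smooth or a jump point. Every value $d(c)$ lies in the convex hull of the limits of $d$ along smooth points tending to $c$.

**(A3) Computability.** The map $d$ and each of its local pieces $d^\pm,\psi$ can be evaluated at rational points in time polynomial in the input length and the number of bits requested. If $d$ is conservative, the same holds for integrals of $\phi$ over rational boxes.

The limit order with limit price $\pi$ is the divisible type $d(c)=\mathbf 1[c<\pi]$.

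An **all-or-none type** is a nonconstant map with rational values that is constant on each open cell of a finite arrangement of rational hyperplanes. It is *rising* if it is the gradient of a convex function on these cells.

### Clearing Conditions

For $0<\epsilon\le1/4$, let
$$U_\epsilon(c)=\{c':|c'_l-c_l|\le\epsilon c_l(1-c_l)\text{ for all }l\}.$$
For a divisible type, a fill is *$\epsilon$-consistent* at $c$ if it is within $\epsilon$ of the closed convex hull of $d(U_\epsilon(c))$. For an all-or-none type, it must equal the value of $d$ on an open cell that meets $U_\epsilon(c)$.

An *$\epsilon$-clearing* consists of prices and $\epsilon$-consistent fills such that the payout vector
$$F=\sum_jq_jA_jy_j+\theta/p \tag{1}$$
satisfies $\|F-Me\|\le\epsilon$ for some $M$. The division is coordinatewise. A *clearing* satisfies these conditions for every $\epsilon>0$.

In a clearing we have $M=\sum_jq_jc_j^Ty_j+e^T\theta$, so the money collected equals the payout in every state. For limit orders, these are exactly the conditions of [12, 15].

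A *language* $\Gamma$ is a fixed finite set of types. The input to $\mathrm{Clear}(\Gamma)$ is an accuracy $\epsilon$ and an auction whose orders are limit orders or have types in $\Gamma$. All numbers are rational and written in binary. The task is to find an $\epsilon$-clearing. Membership in a search class means polynomial-time reducibility to a problem in that class.

The *range* of an instance is
$$R=S+n+\sum_jq_j+e^T\theta+1/\theta_{\min}+1/\epsilon.$$
Thus, polynomial range means polynomially bounded sizes and inverse polynomial accuracy.

## 3. CLASSIFICATION OF ORDER LANGUAGES

We first state the result for divisible orders.

**THEOREM 1.** *Let $\Gamma$ consist of divisible types. Then every auction has a clearing, and exactly one of the following cases applies.*

*(i) All types are monotone. The clearing prices are unique, and $\mathrm{Clear}(\Gamma)$ is solvable in polynomial time.*

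*(ii) All types are conservative and some type is not monotone. Then $\mathrm{Clear}(\Gamma)$ is CLS-complete. It is solvable in time polynomial in the input length and the range.*

*(iii) Some type is not monotone and some type, possibly the same one, is not conservative. Then $\mathrm{Clear}(\Gamma)$ is PPAD-complete, even for polynomial range.*

All-or-none orders add two more cases.

**THEOREM 2.** *Let $\Gamma$ contain an all-or-none type.*

*(iv) Suppose that all its all-or-none types are rising and all its divisible types are conservative. Then every auction has a clearing, and $\mathrm{Clear}(\Gamma)$ is PLS-complete. It is solvable in time polynomial in the input length and the range.*

*(v) Otherwise, some auctions have no clearing. It is NP-hard to distinguish auctions with a clearing from auctions with no $\epsilon$-clearing, even for polynomial range.*

Section 3.1 proves the positive statements, and the remaining subsections prove hardness. Constants may depend on $\Gamma$.

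### 3.1 Existence and Algorithms

Assumption (A1) says that $\sum_l\big(c_l\max(d_l,0)+(1-c_l)\max(-d_l,0)\big)$ is bounded. This also holds for all-or-none types. On $U_\epsilon(c)$, the factors $c_l$ and $1-c_l$ change by at most a factor of 2. Hence there is a constant $K$ such that every $\epsilon$-consistent fill satisfies
$$(a-c)^Ty\ge-K\qquad\text{for all }a\in[0,1]^k. \tag{2}$$
Set
$$\rho=\frac{\theta_{\min}}{2(e^T\theta+K\sum_jq_j+1)},\qquad X=\{p:e^Tp=1,\ p\ge\rho e\}.$$
On $X$, claim prices lie in $[\rho,1-\rho]$ and fills are bounded by $R^{O(1)}$.

**LEMMA 1.** *If $p\in X$ and some $\epsilon$-consistent fills satisfy*
$$F^T(p'-p)\le\epsilon\rho\qquad\text{for all }p'\in X, \tag{3}$$
*then they form an $\epsilon$-clearing.*

PROOF. Let $M=\max_iF_i$. Taking the best vertex $p'$ gives $\sum_i(p_i-\rho)(M-F_i)\le\epsilon\rho$. Thus $F_i\ge M-\epsilon$ whenever $p_i\ge2\rho$. If $p_i<2\rho$, then (2) gives
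$$F_i-p^TF\ge\theta_i/p_i-e^T\theta-K\sum_jq_j\ge1.$$
If such a state existed, every coordinate of $F$ would exceed the average $p^TF$. Hence there is none. $\square$

**Arbitrary divisible types.** Let $\zeta=\epsilon\rho/4$. Replace each $d_j$ by the multilinear interpolation of its values, computed within $\epsilon$, on a grid of mesh $\zeta$. The resulting fills are $\epsilon$-consistent. They make $F$ a polynomial-time computable function of $p$ with Lipschitz constant $R^{O(1)}$.

A sufficiently accurate approximate fixed point of $p\mapsto\mathrm{Proj}_X(p+F(p))$ satisfies (3). Finding an approximate fixed point of a polynomial-time computable self-map of a rational polytope, with at most exponential Lipschitz constant, is in PPAD [7]. Letting $\epsilon\searrow0$ and using compactness gives an exact clearing.

**Cases (ii) and (iv).** For each divisible order, let $\tilde\phi_j(c)$ be the average of its potential over the cube of radius $\zeta$ about $c$. Its gradient is an average of $d_j$, so it is $\epsilon$-consistent and has Lipschitz constant $R^{O(1)}$.

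A rising type has a potential $\tilde\phi_j(c)=\max_y(y^Tc+b_y)$, where $y$ ranges over its values. Every maximizing $y$ is consistent, because the region where $y$ is a maximizer is convex and has nonempty interior. Consider
$$\Phi(p)=\sum_jq_j\tilde\phi_j(A_j^Tp)+\sum_i\theta_i\log p_i.$$
At $p\in X$, fix a maximizing $y$ for each rising order. This gives a smooth lower bound on $\Phi$ that is tight at $p$ and has gradient $F$ there.

If (3) fails, a short step toward the best vertex of $X$ increases $\Phi$ by at least $R^{-O(1)}$. This remains true after rounding to a sufficiently fine grid, so the problem is in PLS. Since $\Phi$ varies by at most $R^{O(1)}$ on $X$, the search stops after $R^{O(1)}$ steps. Compactness again gives an exact clearing. In case (ii), the problem lies in $\mathrm{PPAD}\cap\mathrm{PLS}$, which equals CLS [8].

**Case (i).** Define $F(p)$ by taking $y_j=d_j(c_j)$ in (1). Monotonicity gives
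$$(F(p)-F(p'))^T(p-p')\le-\theta_{\min}\|p-p'\|_2^2. \tag{4}$$
The inequality passes to limits and convex combinations of fills. Its left side vanishes for two clearings, so the clearing prices are unique.

For the algorithm, we use the ellipsoid method with accuracy certificates, following [14]. At each center $p^t\in X$, compute $\tilde F^t$ within $\gamma$ of $F(p^t)$ and retain the halfspace $(\tilde F^t)^T(p-p^t)\ge0$. If some $p\in X$ satisfied all these inequalities with slack $\gamma$, a copy of $X$ scaled by $\gamma R^{-O(1)}$ would survive. This is impossible after a number of steps polynomial in $S$ and $\log(R/\gamma)$.

Linear programming duality then provides probability weights $\lambda_t$ with
$$\sum_t\lambda_tF(p^t)^T(p-p^t)\le3\gamma\qquad\text{for all }p\in X. \tag{5}$$
Put $\bar p=\sum_t\lambda_tp^t$ and $\bar y_j=\sum_t\lambda_td_j(A_j^Tp^t)$. Taking $p=\bar p$ in (5) and using (4), we get $\sum_t\lambda_t\|p^t-\bar p\|_2^2\le3\gamma/\theta_{\min}$.

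Thus the points with $A_j^Tp^t\notin U_\epsilon(A_j^T\bar p)$ have total weight at most $\gamma R^{O(1)}$. Moreover, by (5), the left side of (3) at $(\bar p,\bar y)$ is at most $\sqrt\gamma R^{O(1)}$. Taking $\gamma$ to be a sufficiently high power of $1/R$ gives an $\epsilon$-clearing in polynomial time.

### 3.2 Local Behavior of an Order Type

We describe a type near a base point $c^0$ by its *germ*. At a smooth point, the germ is the Jacobian $J$ of $d$. At a jump point, it consists of
$$v=d^+(c^0)-d^-(c^0),\qquad\omega=\nabla\psi(c^0),$$
and its matrix is $J=v\omega^T$. For an all-or-none type, we take $Z$ to be the union of the pairwise intersections of its hyperplanes.

**LEMMA 2.** *A type is monotone if and only if $x^TJx\le0$ for all its germs and all $x$. It is conservative if and only if all its germ matrices are symmetric. An all-or-none type is rising if and only if $v$ is a nonnegative multiple of $\omega$ at every jump.*

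PROOF. By mollification, $d$ is monotone on its smooth points exactly when its distributional derivative has negative semidefinite symmetric part. Assumption (A2) extends monotonicity to the remaining points. Similarly, $d$ is conservative exactly when that derivative is symmetric.

Outside $Z$, Green's formula shows that the derivative has density $J$ on the smooth set and surface density $v\omega^T/\|\omega\|_2$ on the jump surfaces. It remains to check that $Z$ can be ignored.

Cover a compact part of $Z$ by finitely many balls whose radii $r_i$ have $\sum_ir_i^{k-1}$ arbitrarily small. This gives cutoff functions that vanish near that part, tend to 1 in measure, and have gradients tending to zero in $L^1$. Since $d$ is locally bounded, multiplying test functions by these cutoffs extends both conditions across $Z$.

The last assertion follows by applying the first two to $-d$. $\square$

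A violation persists when the base point moves slightly within the smooth set or along the jump surface. We may therefore take the base point to be rational, or to be a transversal intersection of a rational line with the surface. By (A3), bisection and finite differences compute the germ to any number of bits in polynomial time. For an all-or-none type, all the data can be rational. We fix finitely many such witnesses, together with the germ $v=-1$, $\omega=1$ of a limit order.

### 3.3 From Networks to Auctions

We next show that limit orders can connect copies of a germ through arbitrary affine maps.

A *network* has $m$ variables $z$ ranging over a box, a constant force $g\in\mathbb R^m$, and a list of *elements*. An element has one of the fixed germs, a weight $w>0$ and an affine map $u(z)=Bz+b$. Given a tolerance $\delta$, it exerts the following force.

- A smooth germ exerts $wB^TJu(z)$.
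- A jump germ exerts $whB^Tv$ for some $h\in[0,1]$. We require $h=1$ if $\omega^Tu(z)>\delta$, and $h=0$ if $\omega^Tu(z)<-\delta$. For an all-or-none germ we also require $h\in\{0,1\}$.

Let $f$ be $g$ plus the forces of all elements. A point $z$ is a *$\delta$-solution* if, for some permitted values of $h$,
$$f^T(z'-z)\le\delta\qquad\text{for all }z'\text{ in the box}. \tag{6}$$
Condition (6) is unchanged by rescaling the variables, so the next lemma uses the box $[-1,1]^m$. The data may be real numbers computable in polynomial time.

**LEMMA 3.** *Let $R\ge2$ bound $m$, the number of elements, $1/\delta$ and the absolute values of the network data. In time polynomial in the description of the network and $\log R$, one can construct an instance of $\mathrm{Clear}(\Gamma)$ of range $R^{O(1)}$ with the following properties.*

*(a) Every $\epsilon$-clearing yields a $\delta$-solution in polynomial time.*

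*(b) Hold the all-or-none elements at fixed values $h\in\{0,1\}$, ignoring their triggers. If every $\delta$-solution of this frozen network satisfies $(2h-1)\omega^Tu(z)>\delta$ for each of these elements, then the auction has a clearing.*

*(c) Suppose that all elements are all-or-none, all $b$ are zero, and all $g,w,B$ are integral. If some choice of $h\in\{0,1\}$ gives $f=0$, then the auction has a clearing.*

PROOF. Let $r$ be a power of $1/2$ of order $R^{-a}$, where $a$ is a large constant. The notation $O^*$ hides a power of $R$ whose exponent does not depend on $a$. Put $2^L=r^{-3}$ and $N=N_02^L$. Here $N_0$ is an even constant that is a common denominator of the base points and values of the all-or-none germs.

*States.* Take cells $\tau=(s,l)$, where $1\le s\le N_0$ and $0\le l\le L$. Give them weights $\beta_{s,0}=1/N$ and $\beta_{s,l}=2^{l-1}/N$ for $l\ge1$. The weights sum to 1, and every multiple of $1/N$ in $[0,1]$ is the weight of a set of cells. The states are $(i,\tau,\pm)$ for $1\le i\le m$. We represent $z$ by the prices
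$$p(z)_{i,\tau,\pm}=\beta_\tau(1\pm z_i)/(2m).$$

Consider an affine function $\kappa+\alpha^Tz$ with all $\kappa\pm m\alpha_i\in[0,1]$. For each pair $(i,\pm)$, select cells whose total weight is $\kappa\pm m\alpha_i$, rounded to a multiple of $1/N$. At $p(z)$, the price of the resulting event is within $1/N$ of $\kappa+\alpha^Tz$.

*Pins.* Let $\tau_0=(1,0)$. Every other cell $\tau$ has the same weight as a set $I_\tau$ of earlier cells. Namely, take $I_{s,0}=\{\tau_0\}$ and $I_{s,l}=\{(s,l'):l'<l\}$. The *pinned events* are
$$\{(i,\tau,+),(i,\tau,-)\}\quad\text{and}\quad\{(i,\tau,-)\}\cup\{(i,\sigma,+):\sigma\in I_\tau\},$$
where the second is omitted for $\tau_0$. Each has price $\pi_E=\beta_\tau/m$ at every $p(z)$.

For each pinned event $E$, place two limit orders of size $P$. One is on $E$ with limit $\pi_E$, and the other is on its complement with limit $1-\pi_E$. We choose $P$, and then $1/\epsilon$, to be sufficiently large powers of $1/r$. Every starting order equals $\epsilon$.

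Let $V$ be the span of the vectors $\partial p/\partial z_i$, and put $H=2^{L+2}S$. For every $x\in\mathbb R^S$ there is $t\in V$ with
$$\|x-t\|_1\le H\max_E|\mathbf 1_E^Tx|. \tag{7}$$
To see this, call the maximum $\Delta$ and choose $t$ to agree with $x$ at each state $(i,\tau_0,+)$. For fixed $i$, the numbers $\xi_\tau=(x-t)_{i,\tau,+}$ satisfy $|\xi_\tau-\sum_{\sigma\in I_\tau}\xi_\sigma|\le2\Delta$. Induction gives $|\xi_{s,l}|\le2^{l+1}\Delta$, and the first family of pins then bounds the minus coordinates.

By (7) and duality, every vector $G\perp V$ can be written as $\sum_E\lambda_E\mathbf 1_E$ with $\sum_E|\lambda_E|\le H\|G\|$. We obtain an *absorption property*: if $P\ge H\|G\|$, then at any positive $p(z)$ the pins have consistent fills that bring $G$ to a multiple of $e$.

*Working orders.* For each element, place an order of its type on events whose prices represent $c^0+ru(z)$. Its size is $q=w/r^2$ for a smooth germ and $q=w/r$ for a jump germ, rounded with negligible error. Let $y^0$ be $d(c^0)$ or $d^-(c^0)$, respectively, and set
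$$\hat g=g-\sum_{\text{elements}}qrB^Ty^0=O^*(1/r).$$
Add a limit order of size $r^{-2}$ and limit $3/4$ on an event representing $1/2+r^2\hat g^Tz$. All these events exist when $a$ is large.

If the coordinates of $c^0$ sum to less than 1, a large $N_0$ lets us draw the events of that order from different groups $s$. They are then disjoint.

*Proof of (a).* Consider an $\epsilon$-clearing. For every $z'$ in the box,
$$F^T(p(z')-p)\le2\epsilon. \tag{8}$$
The starting orders contribute at least $-S\epsilon$ to the left side.

Write $\Delta_E=\mathbf 1_E^Tp-\pi_E$. If the two orders of a pin have fills $y,y'$, they contribute $P\Delta_E(y'-y)$. By consistency, this is at least $P|\Delta_E|/2-3P\epsilon$. By (2), the working orders contribute at least $-O^*(r^{-2})$. Hence $\sum_E|\Delta_E|=O^*(r^{-2}/P)$.

Define $z_i=2mNp_{i,\tau_0,+}-1$, truncated to $[-1,1]$. The truncation is at most $2mN\max_E|\Delta_E|$. For large $P$, inequality (7) therefore gives $\|p-p(z)\|_1\le1/N$. Thus the claim prices of an element's order, and all points in their $U_\epsilon$ neighborhood, equal $c^0+ru(z)+O(r^3)$.

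For a smooth germ, Taylor's theorem gives the fill
$$y=y^0+rJu(z)+O^*(r^2).$$
For a jump germ, we have $\psi=r\omega^Tu(z)+O^*(r^2)$ throughout this neighborhood. It follows that
$$y=y^0+hv+O^*(r)$$
for a permitted $h$. The additional limit order has fill within $\epsilon$ of 1.

Moving from $p$ to $p(z')$ changes an element's claim prices by $rB(z'-z)+O(r^3)$. The terms involving $y^0$ cancel against $\hat g$. The working orders therefore contribute $f^T(z'-z)+O^*(r)$ to (8). Our lower bounds on the other contributions give $f^T(z'-z)\le O^*(r)\le\delta$.

*Proof of (b).* Replace each all-or-none order by a divisible order with constant demand $y^0+hv$. This auction has a clearing by Section 3.1. The proof of (a) turns it into a $\delta$-solution of the frozen network. By the hypothesis and the estimate for $\psi$, each replaced order has its prices in the cell where it demands $y^0+hv$. Hence the same prices and fills clear the original auction.

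*Proof of (c).* Here no rounding occurs. At $p(0)$, every all-or-none order is exactly at its base point, so either fill is consistent. Use the given values of $h$. Since $f=0$, the payout vector of the working orders is orthogonal to $V$. So is $\theta/p(0)$, by the symmetry between plus and minus states. Absorption completes the clearing. $\square$

The same construction gives a converse to the uniqueness theorem of [15].

**PROPOSITION 1.** *If a divisible type is not monotone, some auction containing one order of that type and otherwise only limit orders, with real sizes, has two different clearing price vectors.*

PROOF. Monotonicity fails for some pair of smooth points. Take $m=1$ and $N$ large. Place the order on events whose prices approximate this pair at two values $-1<z^-<0<z^+<1$. Let $f(z)=F(p(z))^T\partial p/\partial z$. For small starting orders, $f(z^+)>f(z^-)$.

On the event consisting of all plus states, add a limit order with limit $1/2$ and size $2(f(z^+)-f(z^-))$. This makes the two values of $f$ equal. Cancel their common value by a limit order, on this event or its complement, that is filled at both points. Absorption now clears both $p(z^-)$ and $p(z^+)$. $\square$

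### 3.4 Linear Forces and Maximum Gates

**Linear forces.** A smooth germ exerts the force $wB^TJBz$ directly. A jump germ can approximate the same force by a staircase.

Suppose that $|\omega^TBz|\le T$ on the box. For each integer $-I<s\le I$, use an element of weight $wT/I$ with
$$u(z)=Bz-(sT/I)\,\omega/\|\omega\|_2^2.$$
If $\delta\le T/I$, the values of $h$ sum to $(\omega^TBz+T)I/T+O(1)$. After subtracting a constant force, we obtain $wB^TJBz$ with error $O(wT\|B^Tv\|/I)$.

Thus, at inverse polynomial accuracy, every germ acts through its matrix. We have three constructions:

- Limit orders provide the force $-aa^Tz$ for any vector $a$.
- A germ with $x^TJx>0$ provides $+aa^Tz$, by taking $B=xa^T$.
- A germ with $x^TJx'\ne x'^TJx$ provides any skew-symmetric matrix, plus some symmetric matrix. Indeed, for $B=xe_i^T+x'e_j^T$, the skew part of $B^TJB$ is a nonzero multiple of $e_ie_j^T-e_je_i^T$. Here $e_i,e_j$ are unit vectors.

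**Steps.** Staircases cannot give exponential accuracy with polynomially many elements. For that we need gates.

Let $\ell(z)$ be affine. A *rising step* of weight $w$ on $\ell$ exerts the force $wh\nabla\ell$, and a *falling step* exerts $-wh\nabla\ell$. In both cases $h=1$ if $\ell>\delta$, and $h=0$ if $\ell<-\delta$.

Given a jump germ and a vector $x$ with $x^T\omega=1$, the element $u=x\ell$ is a rising step if $x^Tv>0$ and a falling step if $x^Tv<0$. Limit orders always provide falling steps.

The next lemma computes a maximum and passes a force back to the maximizing input. Transmitting derivatives backward through gates is also the approach of [9]. Here the gates must be made from steps alone.

**LEMMA 4.** *Let $\ell_1,\ell_2$ be affine functions with $|\ell_i|\le T-1$ on the box. Let $s\in\{-1,1\}$ and $0<\eta\le1/10$. There is a gate with a new output variable $y\in[-T,T]$ that has the following property for $\delta\le\eta^4/16$.*

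*Consider a $\delta$-solution in which the forces on $y$ from outside the gate sum to $s\mu$, where $3\eta\le\mu\le5/2$. Then $|y-\max(\ell_1,\ell_2)|\le2\eta$. The gate exerts $s(\mu_1\nabla\ell_1+\mu_2\nabla\ell_2)$ on the old variables, where*
$$\mu_i\ge0,\qquad\mu_1+\mu_2=\mu+O(\eta),\qquad\mu_i\le2\eta\ \text{ if }\ \ell_i<\max(\ell_1,\ell_2)-\eta.$$

*For $s=-1$, the gate uses only falling steps. For $s=1$, it also uses constant forces, two private variables and one rising step. If that step is all-or-none, then one input is within $\eta$ of the maximum and the other input has $\mu_i\le2\eta$.*

PROOF. Let $\gamma=\eta^2/4$. By (6), a variable whose force exceeds $\gamma$ in absolute value is within $\gamma$ of the corresponding end of its interval.

For $s=-1$, use falling steps of weight 4 on $\ell_i-y$, and put $\mu_i=4h_i$. If $y<\max_i\ell_i-\gamma$, the force on $y$ is at least $3/2$. If $y>\max_i\ell_i+\gamma$, it is $-\mu$. Neither is possible, since $y$ is far from the relevant end. Thus $y$ is within $\gamma$ of the maximum and its force is at most $\gamma$ in absolute value. The claims follow.

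For $s=1$, introduce $a_1,a_2\in[0,2T]$, and write $t_i=y-\ell_i$ and $\alpha_i=a_i-\eta\ell_i$. With $t^+=\max(t,0)$, the gate exerts the gradient of
$$-3\alpha_1+3(\alpha_1-\alpha_2)^+-\eta(a_1+a_2)-4(t_1-a_1)^+-4(t_2-a_2)^+,$$
with each positive part implemented by a step.

The first two terms exert $-\lambda_1\nabla\alpha_1-\lambda_2\nabla\alpha_2$, where $\lambda_i\ge0$ and $\lambda_1+\lambda_2=3$. Moreover, $\lambda_i=0$ if $\alpha_i$ exceeds the other value by more than $\gamma$. Let $\nu_i=4h_i$ for the falling steps. The force on $a_i$ is $\nu_i-\lambda_i-\eta$, the force on $y$ is $\mu-\nu_1-\nu_2$, and $\mu_i=\nu_i+\eta\lambda_i$.

If $a_i<t_i-\gamma$, its force is at least $1-\eta$. If $a_i>t_i^++\gamma$, its force is at most $-\eta$. Both are impossible, so $|a_i-t_i^+|\le\gamma$. In particular, $a_i$ is away from its upper end, and it is away from its lower end when $t_i>2\gamma$. Therefore
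$$\nu_i\le\lambda_i+2\eta,\qquad\text{and}\qquad\nu_i\ge\lambda_i\ \text{ if }t_i>2\gamma. \tag{9}$$

If $\ell_1>\ell_2+\eta$, then $\alpha_1-\alpha_2\le2\gamma-\eta^2<-\gamma$. Hence $\lambda_2=0$ and $\mu_2=\nu_2\le2\eta$. The same holds with the indices exchanged.

Now let $t=\min(t_1,t_2)$. If $t>2\gamma$, then (9) makes the force on $y$ at most $-1/2$, which is impossible. Suppose that $t<-2\eta$. If the inputs differ by at most $\eta$, both $\nu_i$ vanish. Otherwise one vanishes and the other is at most $2\eta$. The force on $y$ is then at least $\eta$, which is again impossible.

Thus $|t|\le2\eta$. Since $y$ is away from both ends, $|\nu_1+\nu_2-\mu|\le\gamma$.

Finally, an all-or-none step gives $\{\lambda_1,\lambda_2\}=\{0,3\}$. The input with $\lambda_i=3$ is within $\eta$ of the maximum, and (9) bounds the force on the other input. $\square$

A gate of weight $W$ has all its forces multiplied by $W$. The lemma then applies to forces divided by $W$, provided that $\delta\le\min(1,W)\eta^4/16$.

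### 3.5 Hardness for Divisible Orders

**Proof of Theorem 1(iii).** Rubinstein [16] showed that finding a $\delta_0$-approximate Nash equilibrium of a degree-three polymatrix game with two actions per player is PPAD-complete, for some constant $\delta_0>0$.

Represent player $i$'s mixed strategy by $z_i\in[-1,1]$. Up to terms independent of $z_i$, her payoff is $z_i(Qz+g)_i$, where $Q$ has zero diagonal and the data are bounded. Thus (6), with $f=Qz+g$ and $\delta=\delta_0$, gives an approximate equilibrium.

By Lemma 2, all three constructions of linear forces are available. We first realize the skew part of $Q$. The remaining symmetric matrix is a signed combination of the matrices $aa^T$ with $a=(e_i+e_j)/2$, which we realize by the other two constructions. The network has polynomial size and weights, and its force is $Qz+g$ up to any prescribed inverse polynomial error. Lemma 3(a) completes the reduction. $\square$

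**Proof of Theorem 1(ii).** Fearnley et al. [9] showed that finding a KKT point of a quadratic program over a box is CLS-complete, and that an inverse exponential approximation suffices. Equivalently, it is CLS-hard to solve (6) for $f=Qz+g$ with $Q$ symmetric and $\delta$ given in binary. To obtain an approximate KKT point from (6), move each coordinate within $\sqrt\delta$ of an end to that end.

Write $Q$ as a sum of terms $sWaa^T$, where $s=\pm1$, $W\ge1$ and $a=(e_i+e_j)/2$. We must realize each term with exponential accuracy.

By Lemma 2, some germ has $x^TJx>0$. If it is smooth, it realizes the terms with $s=1$ exactly. Otherwise it provides rising steps. In either case, gates of sign $s$ are available for every remaining term.

We use repeated folding, as in the piecewise linear approximations of Ben-Tal and Nemirovski [2] and Yarotsky [18]. Let $x_0=a^Tz$ and $\eta=4^{-D}$, where $D$ is large. For $t=1,\dots,D$, add a gate of sign $s$ and weight $W4^{-t}$, with inputs $\pm2x_{t-1}-1$ and output $x_t$. Also apply the constant force $sW4^{-t}$ to $x_t$.

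In a solution, write the force of gate $t$ on $x_{t-1}$ as $sW4^{-(t-1)}\kappa_{t-1}$, and put $\kappa_D=0$. Gate $t$ then has $\mu=1+\kappa_t$. When Lemma 4 applies, it gives $\sigma_t\in[-1,1]$ such that
$$\kappa_{t-1}=\sigma_t\frac{1+\kappa_t}{2}+O(\eta),\qquad x_{t-1}=\sigma_t\frac{1+x_t}{2}+O(\eta). \tag{10}$$
Here $\sigma_t$ is the sign of $x_{t-1}$ if $|x_{t-1}|>\eta$, and is $(\mu_1-\mu_2)/(\mu_1+\mu_2)$ otherwise.

Downward induction gives $|\kappa_t|\le1-2^{t-D}+O(\eta)$. Hence $3\eta\le1+\kappa_t\le5/2$, and the lemma does apply at every gate.

Since $x_t=2|x_{t-1}|-1+O(\eta)$, we have $|x_D|\le1+O(2^D\eta)$. By (10),
$$|\kappa_{t-1}-x_{t-1}|\le\tfrac12|\kappa_t-x_t|+O(\eta).$$
Thus $\kappa_0=x_0+O(2^{-D})$, and the chain exerts $sWaa^Tz+O(W2^{-D})$ on $z$. A polynomial value of $D$ suffices. Lemma 3(a) completes the reduction. $\square$

### 3.6 Hardness for All-or-None Orders

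**Proof of Theorem 2(iv).** A rising type is nonconstant, so it provides an all-or-none rising step. We reduce from finding a cut in a weighted graph that cannot be improved by moving one vertex. This problem is PLS-complete [17].

For positive integer edge weights $w_{jl}$, define
$$C(z)=4\sum_{\{j,l\}}w_{jl}|z_j-z_l|+\sum_jz_j,\qquad\Psi(z)=\max_{i,\ \sigma=\pm1}\big(C(z^{i,\sigma})+\sigma z_i\big),$$
where $z^{i,\sigma}$ is $z$ with coordinate $i$ replaced by $\sigma$.

We compute $\Psi$ by gates of sign 1. The outer maximum is a binary tree of gates of weight 1. Each absolute value in each term has its own gate of weight $4w_{jl}$. Apply a constant force 1 to the root. To every gate output, also apply $3\eta$ times the weight of its gate.

Let $G$ bound the number of gates and the total edge weight, and take $\eta$ to be a sufficiently high power of $1/G$. Work down from the root. By Lemma 4, each gate passes its force to one selected input, up to an error $O(\eta)$. All forces passed down are nonnegative. Hence each gate has $3\eta\le\mu\le1+O(G\eta)$, and the lemma applies throughout.

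The selections lead to one term $(i,\sigma)$, which attains $\Psi(z)$ up to $G^{O(1)}\eta$. Up to an error of the same order, the force on $z_i$ is $\sigma$. The force on each other coordinate is, to the same accuracy, 1 plus a signed sum of multiples of 4.

Every coordinate therefore has force at least $1/2$ in absolute value. Thus $z$ is within $2\delta$ of a vertex $\bar z$ with $\bar z_i=\sigma$, and consequently $\Psi(\bar z)<C(\bar z)+2$.

If moving a vertex improved the cut $\bar z$, it would increase $C$ by at least 6. This would give $\Psi(\bar z)\ge C(\bar z)+5$. Hence $\bar z$ is locally optimal, and Lemma 3(a) completes the reduction. $\square$

**Proof of Theorem 2(v).** There are two ways in which the hypothesis of (iv) can fail.

*Some all-or-none type is not rising.* By Lemma 2, it has a jump and an integer vector $x$ such that $x^T\omega\ge1$ and $x^Tv$ is a negative integer. This provides all-or-none falling steps. We measure forces in units of $|x^Tv|$.

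We reduce from Exact Cover [11]. Let $a_1,\dots,a_t\in\{0,1\}^m$ be the incidence vectors of the sets. Use the constant force $e$, a unit falling step on each $a_j^Tz$, and falling steps of weight $t+2$ on $z_i$ and $-z_i$. All these steps are all-or-none. Then
$$f_i=1-\sum_jh_j(a_j)_i-(t+2)(h_i^+-h_i^-).$$

Take $\delta=1/4$. If $|z_i|>\delta$, the force on $z_i$ points toward zero and has magnitude at least 1, contradicting (6). Thus $|z_i|\le\delta$. Since $f_i$ is an integer, (6) now forces $f_i=0$. It follows that $h_i^+=h_i^-$, and the sets with $h_j=1$ form an exact cover.

Conversely, an exact cover gives $f=0$. Parts (a) and (c) of Lemma 3 prove the claim.

*All all-or-none types are rising, but some divisible type is not conservative.* We first build a network in the plane with no solution, which we call a *rotor*.

Let $\Omega$ be rotation by a right angle. The nonsymmetric germ provides $\Omega$ plus a symmetric matrix. Adding limit orders, we can approximate the force $(\Omega-\lambda I)z$ for some constant $\lambda\ge2$, using only divisible elements.

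Choose rational vectors $b_j$ so that the polygon $Y=\{\sum_js_jb_j:|s_j|\le1\}$ contains the unit disk and lies strictly inside the disk of radius $\sqrt{1+\lambda^{-2}}$. This is possible because every centrally symmetric convex polygon is a sum of segments. By a small perturbation, we may assume that no signed sum $\sum_j\pm b_j$ vanishes and that $b_j^Te\ne0$ for all $j$.

All-or-none rising steps on $b_j^Tz$, together with a constant force, exert $\xi=\sum_j(2h_j-1)b_j$. The rotor has total force $\xi+(\Omega-\lambda I)z$ on $[-1,1]^2$.

Suppose that it had a solution with zero tolerance and no approximation error. Taking $z'=0$ in (6) gives $\|z\|_2\le\|\xi\|_2/\lambda<1$. Thus $z$ is interior and $\xi=(\lambda I-\Omega)z$. Since $\xi\ne0$, we have $z\ne0$.

The triggers make $\xi$ a maximizer of the inner product with $z$ over $Y$. Hence $\lambda\|z\|_2^2=\xi^Tz\ge\|z\|_2$, and
$$\|\xi\|_2=\sqrt{\lambda^2+1}\,\|z\|_2\ge\sqrt{1+\lambda^{-2}}.$$
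This contradicts the choice of $Y$. By compactness, the rotor still has no solution when the tolerance and the approximation error are sufficiently small constants.

We now reduce from 3-SAT [11]. For each Boolean variable, take $x_i\in[-1,1]$ with force $W(2h_i-1)$, supplied by an all-or-none rising step on $x_i$ and a constant. For each clause, take a rotor $z$ and a divisible falling step of weight $W_0$ on
$$\ell=3\sum_{\text{literals}}(1\pm x_i)-3-z_1-z_2,$$
where each sign is that of the literal. Choose $W_0$ to exceed all other forces on a rotor coordinate by 1. Then choose $W$ to exceed all other forces on a variable by 1.

In a solution, each $x_i$ is within $\delta$ of $2h_i-1$, which defines an assignment. A false clause has $\ell\le-1+9\delta$. Its falling step is then inactive, and its rotor has no solution. Hence every solution gives a satisfying assignment.

Conversely, freeze the variable steps at a satisfying assignment, and freeze the rotor steps at $h_j=\mathbf 1[b_j^Te>0]$. In every solution of this frozen network, each $x_i$ is within $\delta$ of its assigned value and each clause has $\ell\ge1-9\delta$. Every rotor is therefore pushed to within $\delta$ of $(1,1)$. For small $\delta$, all frozen triggers hold with margin greater than $\delta$. Parts (a) and (b) of Lemma 3 complete the proof. $\square$

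## 4. SAMPLE APPLICATIONS

Table 2 applies the classification to several languages. Each row also includes divisible limit orders. For every hardness result, one fixed rational value of $\pi\in(0,1)$ in the added type is enough.

**Table 2: Complexity of Some Order Languages**

| Added type | Demand | Clearing |
|---|---|---|
| Fixed-stake bet | $1/c$ | Polynomial time |
| Linked limit orders [15] | A maximizer of $(\pi-c)^Ty$ over a polytope | Polynomial time |
| Divisible stop order | $\mathbf 1[c>\pi]$ | CLS-complete |
| Divisible cross-triggered order | $(\mathbf 1[c_2<\pi],\,0)$ | PPAD-complete |
| Divisible conditional bet | See (11) | PPAD-complete |
| All-or-none stop order | $\mathbf 1[c>\pi]$ | PLS-complete |
| All-or-none limit order | $\mathbf 1[c<\pi]$ | NP-hard |
| All-or-none stop order and conditional bet | As above | NP-hard |

To describe a bet on $E$ conditional on $G$, let $c_1$ and $c_2$ be the prices of $E\cap G$ and $G\setminus E$. The trader pays the conditional price $c_1/(c_1+c_2)$ and receives a refund if $G$ fails. Her net position is
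$$d(c)=\frac{(c_2,\,-c_1)}{c_1+c_2}\;\mathbf 1\!\left[\frac{c_1}{c_1+c_2}<\pi\right]. \tag{11}$$
Where the order is filled, its Jacobian is
$$J=\frac1{(c_1+c_2)^2}\begin{pmatrix}-c_2&c_1\\-c_2&c_1\end{pmatrix}.$$
This matrix is not symmetric and has a positive diagonal entry, so case (iii) applies. Choosing a base point with $c_1+c_2<1$ makes the two events in Lemma 3 disjoint, as the interpretation requires.

A conditional bet executed at its own limit price has a fixed payoff vector, and such bets can be matched by linear programming [10]. The hardness arises from charging and refunding the clearing price.

The last row shows that types must be considered together. An auction with all-or-none stop orders always clears, and so does an auction with conditional bets. An auction with both may not.

## 5. DISCUSSION

The convex formulation of [15] provides unique prices and efficient clearing. Among the divisible types considered here, uniqueness extends exactly to the monotone ones. Efficient clearing has the same boundary unless CLS is tractable. A potential function is therefore neither necessary nor sufficient for either property.

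Our reductions use limit orders on arbitrary events, with sizes that differ widely. It would be interesting to classify markets whose events are restricted, for example to intervals of a numerical outcome. We have also required every order to be executed consistently with the announced prices. Allowing the organizer to reject an all-or-none order whose price condition is met would define a different problem. Finally, our algorithms produce approximate clearings, and we take the submitted orders as given. Exact prices and strategic bidding are outside the classification.
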